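\documentclass[pre,amsmath,amssymb,onecolumn,10pt]{revtex4-1}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\N}{{\cal N}}
\newcommand{\Var}{{\rm Var}\,}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\im}{{\rm Im}\,}
\newcommand{\tO}{\tilde O}

\begin{document}

\title{Number variance of trapped fermions by comparison with a hard box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Smith, Le Doussal, Majumdar and Schehr obtained the leading and subleading terms of the number variance of noninteracting trapped fermions by a formal WKB calculation. We give an elementary proof of their formulas in the semiclassical limit. In $d=1$ it applies to confining $C^2$ potentials with exactly two turning points at the Fermi energy, both simple, and to bulk intervals much longer than the interparticle distance. In $d>1$ it applies to centered balls in the bulk, for confining $C^2$ central potentials such that $rk_F(r)$ has a single maximum, $k_F$ being the local Fermi momentum. In one dimension the variance is an exact contour integral of the Green's function at the endpoints of the interval. On the contour this Green's function is close to that of a suitable hard box, and for the box the variance is a Fourier series.
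\end{abstract}

\maketitle

In the ground state of a Fermi gas, the number $\N_{\cal D}$ of particles in a region ${\cal D}$ fluctuates. For noninteracting particles these fluctuations also measure the entanglement of ${\cal D}$ with the rest of the system \cite{KL,CMV}. In a uniform one-dimensional gas the variance for a long interval is a logarithm plus a constant \cite{DM}. In a trap the logarithm survives, but the constant depends on the whole classical orbit at the Fermi energy.

A few traps map onto the classical random matrix ensembles and can be treated by Coulomb gas or Riemann--Hilbert methods \cite{MMSV,CG}. The formulas for a general potential in $d=1$, and for a central potential in $d>1$, are due to Smith, Le Doussal, Majumdar and Schehr \cite{SLMS}. They insert WKB eigenfunctions into the kernel, sum a nonconvergent geometric series, discard oscillating terms, and fix the constant by matching with the sine kernel. On the rigorous side, Deleporte and Lambert used microlocal analysis to treat smooth linear statistics in $d=1$ \cite{DL1} and to prove the leading term of the number variance in every dimension \cite{DL2}. Ma and Zheng recently proved the leading term of the entanglement entropies \cite{MZ}. We know of no earlier proof of the subleading term for a general potential.

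In this Letter we prove both terms by a route that avoids the asymptotics of the kernel. In $d=1$ it consists of one exact identity, one lemma on an ordinary differential equation, and one Fourier sum. It needs no Airy functions, connection formulas, sine-kernel asymptotics, matching of scales or microlocal analysis.

Several of the ideas have precedents. Integrating a WKB Green's function over complex energies goes back to Kohn and Sham \cite{KS}, and Green's functions were used for fermionic kernels in \cite{DLMSS}. K\"uttler, Otte and Spitzer \cite{KOS} used a contour through a spectral gap to compute a related trace of projections. The picture of a trap as a flat strip in the time-of-flight coordinate comes from conformal field theory \cite{DSVC}. What we add is a direct comparison with a box in which the rapidly varying phases are matched too, so that they never have to be computed.

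We first state the results. Spinless fermions fill the $N$ levels $\le\mu$ of $\hat H=-\frac{\hbar^2}{2}\nabla^2+V$. We write
\[
q=2(\mu-V),\qquad k_F=\sqrt q,\qquad c_2=1+\gamma_E+\log2,
\]
where $\gamma_E$ is Euler's constant, and let $\hbar\to0$. This is the limit $\hbar=1$, $\mu\to\infty$ of \cite{SLMS}, once lengths are measured in units of the size of the gas and energies in units of $\mu$. The rescaled potential may still depend on $\mu$, so we allow $V$ to depend on $\hbar$.

In $d=1$, let $V$ be $C^2$ on an open interval $I$, possibly infinite, with Dirichlet (Friedrichs) boundary conditions. Let $q>0$ on $]x^-,x^+[$ and $q<0$ outside $[x^-,x^+]$. We assume that for some $\Lambda\ge\log(1/\hbar)$ with $\Lambda=\hbar^{-o(1)}$:
\begin{itemize}
\item[(A)] $x^+-x^-\le\Lambda$, and $|q|,|q'|,|q''|\le\Lambda$ on $J=[x^--1/\Lambda,x^++1/\Lambda]\subset I$;
\item[(B)] $\Lambda|q(x)|\ge\min(1,|x-x^-|,|x-x^+|)$ on $I$.
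\end{itemize}
These conditions hold for every fixed confining $C^2$ potential with two turning points and $V'(x^\pm)\neq0$, and for every confining polynomial after the rescaling above. There may be several wells below the Fermi energy. Define
\be
\tau_x=\int_{x^-}^x\frac{dy}{k_F(y)},\qquad T=\tau_{x^+},\qquad \theta_x=\frac{\pi\tau_x}{T},\qquad
H(a,b)={\rm Cov}\big(\N_{\{x\le a\}},\N_{\{x\le b\}}\big).
\ee
The condition $V'(x^\pm)\ne0$ is needed for $T$ to be finite.

\medskip
{\bf Theorem 1.} {\it Assume (A) and (B). Uniformly for $a,b\in[x^-+1/\Lambda,x^+-1/\Lambda]$,
\begin{align}
2\pi^2H(a,a)&=\log\frac{2k_F(a)^2\,T\sin\theta_a}{\pi\hbar}+c_2+O(\hbar^{1/9}),\label{Haa}\\
2\pi^2H(a,b)&=\log\frac{\sin\frac{\theta_b+\theta_a}2}{\sin\frac{\theta_b-\theta_a}2}+O(\rho),\qquad \rho=\hbar^{1/9}+\frac{\hbar}{k_F(a)(b-a)}\qquad(a<b).\label{Hab}
\end{align}
Since $\Var\N_{[a,b]}=H(a,a)+H(b,b)-2H(a,b)$, it follows that
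\be\label{main}
2\pi^2\,\Var\N_{[a,b]}=2\log\frac{2k_F(a)k_F(b)T}{\pi\hbar}
+\log\left(\frac{\sin^2\frac{\theta_b-\theta_a}2}{\sin^2\frac{\theta_b+\theta_a}2}\sin\theta_a\sin\theta_b\right)+2c_2+O(\rho).
\ee}

This is Eq.~(2) of \cite{SLMS}. The error vanishes in the whole range $b-a\gg\hbar/k_F(a)$ stated there, mesoscopic intervals included.

In $d>1$, let $V(r)$ be $C^2$ on $[0,\infty[$ and confining. As in \cite{SLMS}, assume that $p(r)=r^2q(r)$ increases strictly on $[0,r^*]$, decreases strictly on $[r^*,r_e]$, vanishes at the edge $r_e$, and is negative beyond it. Let $\N_R$ be the number of fermions in the centered ball of radius $R\in\,]0,r_e[$, and put $\lambda_c=Rk_F(R)$. For $0<\lambda<\lambda_c$, let $r^-<R<r^+$ be the roots of $p=\lambda^2$, and define
\be\label{beta}
\tau(\lambda)=\int_{r^-}^{R}\frac{r\,dr}{\sqrt{p-\lambda^2}},\quad
T(\lambda)=\int_{r^-}^{r^+}\frac{r\,dr}{\sqrt{p-\lambda^2}},\quad
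\beta(\lambda)=\log\left(\frac{2(\lambda_c^2-\lambda^2)}{\pi R^2}\,T(\lambda)\sin\frac{\pi\tau(\lambda)}{T(\lambda)}\right)+c_2 .
\ee

{\bf Theorem 2.} {\it Under these assumptions,
\be\label{maind}
\Var\N_R=\hbar^{1-d}\Big[A_d\log\frac1\hbar+B_d+o(1)\Big],\qquad
A_d=\frac{\lambda_c^{d-1}}{\pi^2\Gamma(d)},\qquad
B_d=\int_0^{\lambda_c}\frac{\lambda^{d-2}\beta(\lambda)\,d\lambda}{\pi^2\Gamma(d-1)} .
\ee
In units where $r_e=1$, and for any fixed $C_0$, the $o(1)$ is uniform over all such $(V,\mu,R)$ with $|q|,|q'|,|q''|\le C_0$ on $[0,2]$, $q\le-1/C_0$ on $[2,\infty[$, and $p(R)\ge1/C_0$.}
\medskip

Weyl's law $N={\rm const}\cdot\hbar^{-d}(1+O(\hbar^{1/2}))$ puts \eqref{maind} in the form $N^{(d-1)/d}(A\log N+B+o(1))$. For the harmonic oscillator $V=r^2/2$, with $\mu=1$ and $R=\sqrt2\tilde R$, one finds
\[
\lambda_c=2\tilde R\sqrt{1-\tilde R^2},\qquad T(\lambda)=\frac\pi2,\qquad
\beta(\lambda)=\log\frac{(\lambda_c^2-\lambda^2)^{3/2}}{2\tilde R^2\sqrt{1-\lambda^2}}+c_2 .
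\]
This gives Eqs.~(4) and (5) of \cite{SLMS}, whose $\mu$ is our $1/\hbar$.

We turn to the proof of Theorem 1, and take $a\le b$. The notations $X\lesssim Y$ and $X=\tO(Y)$ mean that $|X|\le\Lambda^CY$ for small $\hbar$, with $C$ an absolute constant.

Outside $J$ we have $V\ge\mu+1/(2\Lambda^2)$. For $\re z$ below this value the spectrum is therefore discrete, and the equation $\hat Hu=zu$ has nonzero solutions $u_z^-$ and $u_z^+$ obeying the left and the right boundary condition respectively. Normalized to $1$ at the corresponding end of $J$, they are analytic in $z$ and real for real $z$. Set
\be
U_z^\pm(x)=\begin{pmatrix}k_F^{1/2}\,u_z^\pm\\ \hbar k_F^{-1/2}\,\partial_xu_z^\pm\end{pmatrix},\qquad
W_z=\det(U_z^-,U_z^+),\qquad M_z=\frac{U_z^-(a)\,U_z^+(b)^{\sf T}}{W_z}.
\ee
The Wronskian $W_z$ does not depend on $x$, and its zeros are the eigenvalues. The $2\times2$ matrix $M_z$ does not depend on the normalizations, and $M_{\bar z}=\overline{M_z}$.

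Let $K_\mu$ be the kernel of the projection $P$ onto the occupied states. Wick's theorem and the usual formula for the Green's function give
\be\label{wick}
H(a,b)=\int_{x<a}\int_{y>b}K_\mu(x,y)^2\,dy\,dx,\qquad
K_\mu(x,y)=\oint\frac{dz}{2\pi i}\,\frac{2u_z^-(x)u_z^+(y)}{\hbar W_z}\quad(x<y),
\ee
where the contour encloses exactly the occupied levels. Use disjoint contours $\Gamma_1,\Gamma_2$ for the two factors $K_\mu$. The integrals over $x$ and $y$ separate, and the differential equation evaluates them:
\be\label{wr}
\int_{x<a}u_z^-u_w^-\,dx=\frac{\hbar\det(U_z^-,U_w^-)(a)}{2(z-w)},\qquad
\int_{y>b}u_z^+u_w^+\,dy=-\frac{\hbar\det(U_z^+,U_w^+)(b)}{2(z-w)} .
\ee
The product of these two determinants is $W_zW_w\det(M_z+M_w)$. Hence, exactly,
\be\label{exact}
H(a,b)=\frac1{4\pi^2}\oint_{\Gamma_1}\oint_{\Gamma_2}\frac{\det(M_z+M_w)}{(z-w)^2}\,dw\,dz .
\ee
For $a=b$ the integrand has the form of the two-point function of \cite{BE}.

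To estimate $M_z$, put
\[
\epsilon=\hbar^{1/8},\qquad \zeta=\frac{z-\mu}{\hbar},\qquad k(x,z)=\sqrt{2(z-V(x))},
\]
with the principal square root. Call $z$ {\it near} if $|\zeta|\le1/\epsilon$. Call it {\it far} if $\hbar/\epsilon<|z-\mu|\le5\Lambda$, $\im z\ge0$, and either $\im z\ge|z-\mu|/2$ or $\re z\le\mu-\Lambda$. The next lemma is proved in Section~\ref{sec:ode} of the Supplementary Material.

\medskip
{\bf Lemma.} {\it Let $x\in[a,b]$, $\tau_x^-=\tau_x$, $\tau_x^+=\tau_x-T$ and $S(\Theta)=(\sin\Theta,\cos\Theta)^{\sf T}$.

(i) For near $z$ there are real phases $\phi^\pm$, independent of $z$ and $x$, and normalizations analytic in $z$, such that
\be\label{near}
U_z^\pm(x)=S(\Theta_x^\pm)+\tO\big(\epsilon\,e^{|\im\Theta_x^\pm|}\big),\qquad \Theta_x^\pm=\phi^\pm+\frac1\hbar\int_a^xk_F+\zeta\tau_x^\pm .
\ee

(ii) For far $z$ one has $|k|\gtrsim1$ and $\im k\gtrsim|z-\mu|$ on $[a,b]$, and with suitable normalizations
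\be\label{far}
U_z^\pm(x)=e^{\pm\frac i\hbar\int_a^xk}\big[\xi^\pm(x)+\tO(\epsilon)\big],\qquad
\xi^\pm=\big((k_F/k)^{1/2},\,\pm i(k/k_F)^{1/2}\big)^{\sf T}.
\ee}

We now build a box with the same phases and nearly the same times of flight. Let $\kappa=k_F(a)$ and $\Delta=b-a$. The box is $[0,L]$, with Dirichlet walls, constant potential $V(a)$, and marked points $a',b'$. Choose $a'$, $b'-a'$ and $L$ as close as possible to $\kappa\tau_a$, $\kappa(\tau_b-\tau_a)$ and $\kappa T$, subject to
\be\label{match}
\frac{\kappa a'}\hbar\equiv\phi^-,\qquad \frac{\kappa(b'-a')}\hbar\equiv\frac1\hbar\int_a^bk_F,\qquad \frac{\kappa(a'-L)}\hbar\equiv\phi^+\pmod{2\pi}.
\ee
Each length misses its target by $\tO(\hbar)$. For $b'-a'$, both the target and the admissible value $\kappa^{-1}\int_a^bk_F$ are $\Delta+\tO(\Delta^2)$, so it also misses by $\tO(\Delta^2)$. Since $\min(\hbar,\Delta^2)\le\hbar^{1/2}\Delta$,
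\be\label{len}
b'-a'=\Delta+\tO(\Delta^2),\qquad b'-a'=\kappa(\tau_b-\tau_a)\big(1+\tO(\hbar^{1/2})\big).
\ee
The solutions in the box are $\kappa^{-1/2}\sin(k(a,z)x/\hbar)$ and $\kappa^{-1/2}\sin(k(a,z)(x-L)/\hbar)$. For near $z$ we have $k(a,z)/\hbar=\kappa/\hbar+\zeta/\kappa+\tO(\hbar/\epsilon^2)$. So at $a',b'$ these solutions satisfy \eqref{near} with the same $\Theta_a^\pm,\Theta_b^\pm$ as the trap. For far $z$ one exponential dominates each sine, and they satisfy \eqref{far} with $k,k_F$ frozen at their values at $a$.

Next we choose the contours. For near $z$, \eqref{near} gives in both systems
\be\label{W}
W_z=\sin\omega+\tO(\epsilon\,e^{|\im\omega|}),\qquad \omega=\phi^--\phi^++\zeta T .
\ee
Apply Rouch\'e's theorem to the rectangles $|\re\omega-j\pi|\le\pi/2$, $|\im\omega|\le1$ that lie at bounded distance from $\phi^--\phi^+$. Each contains exactly one eigenvalue of each system, at $\omega=j\pi+o(1)$. Choose $j$ so that this is the last occupied level of the trap, and let $E_1,E_2$ be the energies at which $\omega=(j+\frac13)\pi$ and $(j+\frac23)\pi$. They lie in one spectral gap of each system, with $E_{1,2}-\mu\lesssim\hbar\lesssim E_2-E_1$. We fill the box up to $E_1$, so that it holds
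\be\label{n}
n=\Big\lfloor\frac{k(a,E_1)L}{\pi\hbar}\Big\rfloor=\frac{\kappa^2T}{\pi\hbar}+\tO(1)
\ee
fermions. Let $\Gamma_1$ be the triangle with vertices $E_1$ and $\mu-(1\pm i)\Lambda$, and $\Gamma_2$ the triangle with vertices $E_2$ and $\mu-(2\pm4i)\Lambda$. Since $V\ge\mu-\Lambda/2$, they can be used in \eqref{exact} for both systems. Each of their points is near, far, or the conjugate of a far point. They leave the real axis with different slopes, so
\be\label{sep}
|z-w|\gtrsim\hbar+|z-\mu|+|w-\mu|\quad\text{on }\Gamma_1\times\Gamma_2,\qquad
\oint_{\Gamma_1}\oint_{\Gamma_2}\frac{|dw|\,|dz|}{|z-w|^2}\lesssim\log\frac1\hbar\lesssim1 .
\ee

We claim that on both contours
\be\label{MM}
M_z\lesssim1,\qquad M_z-M_z^{\rm box}\lesssim\epsilon .
\ee
At near points $\omega$ stays at distance at least $1/2$ from $\pi\mathbb Z$, so $|\sin\omega|\gtrsim e^{|\im\omega|}$. Also $|\im\Theta_a^-|+|\im\Theta_b^+|\le|\im\omega|$. By \eqref{near} and \eqref{W}, both matrices equal $S(\Theta_a^-)S(\Theta_b^+)^{\sf T}/\sin\omega+\tO(\epsilon)$, and the first term is bounded.

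At far points \eqref{far} gives
\[
2iM_z=e^{\frac i\hbar\int_a^bk}\,\xi^-(a)\xi^+(b)^{\sf T}+\tO(\epsilon),\qquad
2iM_z^{\rm box}=e^{\frac i\hbar k(a,z)(b'-a')}\,\xi^-(a)\xi^+(a)^{\sf T}+\tO(\epsilon).
\]
Both exponentials have modulus at most $e^{-|\zeta|\Delta/\Lambda^C}$, and $\xi^+(b)-\xi^+(a)\lesssim\Delta$. By \eqref{match} and \eqref{len}, the two phases differ modulo $2\pi$ by
\[
\zeta\left(\int_a^b\frac{2\,dx}{k+k_F}-\frac{2(b'-a')}{k(a,z)+\kappa}\right)\lesssim|\zeta|\Delta^2 .
\]
The main terms therefore differ by $\tO\big((\Delta+|\zeta|\Delta^2)e^{-|\zeta|\Delta/\Lambda^C}\big)\lesssim1/|\zeta|<\epsilon$. This proves \eqref{MM}.

Equations \eqref{exact}, \eqref{sep} and \eqref{MM} now give the comparison
\be\label{compare}
H(a,b)=H^{\rm box}(a',b')+\tO(\epsilon).
\ee
In the box, with $\theta=\pi a'/L$ and $\theta'=\pi b'/L$, a direct sum over the sine eigenfunctions (Section~\ref{sec:box}) yields
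\be\label{box}
2\pi^2H^{\rm box}(a',b')=F(\theta'-\theta)-F(\theta'+\theta)+\tO(\hbar),\qquad F(y)=\sum_{m\ge1}\frac{\min(m,2n)}{m^2}\cos my,
\ee
\be\label{F}
F(0)=\log2n+\gamma_E+1+O\Big(\frac1n\Big),\qquad F(y)=-\log\Big(2\sin\frac y2\Big)+O\Big(\frac1{n\sin(y/2)}\Big)\quad(0<y<2\pi).
\ee
By construction $\theta=\theta_a+\tO(\hbar)$ and $\theta'-\theta=(\theta_b-\theta_a)(1+\tO(\hbar^{1/2}))$. For $a=b$, inserting \eqref{n} gives \eqref{Haa}. For $a<b$, the quantity $n(\theta'-\theta)$ is asymptotic to $\kappa\Delta/\hbar$ if $\Delta\le\hbar^{1/2}$, and is $\gtrsim\hbar^{-1/2}$ otherwise. This gives \eqref{Hab} and proves Theorem 1.

For a central potential in $d>1$, the variance is a sum over angular momentum sectors, as observed in \cite{SLMS}. Because $\Lambda$ may grow, Theorem 1 covers all but a fraction $O(\log^{-3}(1/\hbar))$ of the sectors whose classical orbits cross $r=R$. In every sector the variance is $O(\log^2(1/\hbar))$, so the exceptional ones do not affect $B_d$. Section~\ref{sec:central} carries this out and proves Theorem 2.

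In conclusion, under the assumptions above the counting covariance of a one-dimensional trap equals that of a hard box up to a vanishing error. The potential enters only through $k_F$ and the times of flight, and the Dyson--Mehta constant $c_2$ comes from the elementary sums \eqref{F}. We have not treated the edge regime, nonconfining potentials, or the conjectures of \cite{SLMS} on higher cumulants and entropy.

\bigskip
\begin{center}
{\large Supplementary Material}
\end{center}
\setcounter{secnumdepth}{2}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\section{Calculation of $U_z^\pm(x)$}\label{sec:ode}

We prove the Lemma for $u=u_z^-$. The statements for $u_z^+$ follow by the reflection $x\to-x$. Let $\delta=\hbar^{1/2}=\epsilon^4$ and $x_0=x^-+\delta$. On $[x_0,b]$, assumption (B) gives $q\gtrsim x-x^-$, and $k^2=q+2(z-\mu)$ has the following properties.
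\begin{itemize}
\item If $z$ is near, then $k/k_F=1+\tO(\epsilon^3)$.
\item If $z$ is far and $\im z\ge|z-\mu|/2$, then $|k|^2\ge q/2$ and $0<\arg k^2\le5\pi/6$. Hence $\re k\ge|k|/4$ and $\im k=\im z/\re k\gtrsim|z-\mu|$.
\item If $z$ is far and $\re z\le\mu-\Lambda$, then $\re k^2\le-\Lambda\le-q$. Hence $\im k\ge|k|/\sqrt2\gtrsim|z-\mu|$.
\end{itemize}
In all cases $|k|^2\gtrsim x-x^-$, and $\im k$ does not change sign with $x$. We shall also use Green's identity
\be\label{green}
\hbar^2u'(x_0)\overline{u(x_0)}=\int_{x<x_0}\Big(\hbar^2|u'|^2-\big(q+2(z-\mu)\big)|u|^2\Big)dx .
\ee

{\bf Propagation in the bulk.} This is the classical Liouville--Green estimate \cite{Olver}. Let
\[
Y=(k^{1/2}u,\ \hbar k^{-1/2}u')^{\sf T},\qquad \eta=\frac{\hbar q'}{4k^3},\qquad Z=(Y_1,\ Y_2+\eta Y_1)^{\sf T}.
\]
The equation $\hbar^2u''=-k^2u$ becomes
\[
Z_1'=\frac k\hbar Z_2,\qquad Z_2'=-\frac k\hbar Z_1+\Big(\eta'+\frac{k\eta^2}\hbar\Big)Z_1 .
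\]
The last bracket is $\tO(\hbar(x-x^-)^{-5/2})$. Its $L^1$ norm on $[x_0,b]$ is thus $\tO(\hbar\delta^{-3/2})=\tO(\epsilon^2)$, and the same bound holds for $\eta$. Without that bracket the system is solved by
\[
{\cal R}(\Phi)=\begin{pmatrix}\cos\Phi&\sin\Phi\\-\sin\Phi&\cos\Phi\end{pmatrix},\qquad \Phi(x,z)=\frac1\hbar\int_{x_0}^xk,\qquad \|{\cal R}(\Phi)\|=e^{|\im\Phi|}.
\]
As $\im k$ has constant sign, Duhamel's formula and Gronwall's inequality for $e^{-|\im\Phi|}|Z|$ give
\be\label{LG}
Y(x)=\big[{\cal R}(\Phi)+\tO(\epsilon^2e^{|\im\Phi|})\big]\,Y(x_0),\qquad x_0\le x\le b .
\ee

{\bf Far energies.} The right side of \eqref{green} has negative imaginary part if $\im z>0$, and positive real part if $\re z\le\mu-\Lambda$. So $u(x_0)\ne0$, and $m=\hbar u'(x_0)/u(x_0)$ has the same sign properties. In the two far cases we get respectively $\re(k+im)\ge\re k$ and $\im(k+im)\ge\im k$ at $x_0$. In both, $|k|\le4|k+im|$, and therefore $|m|\le5|k+im|$. This means that $\alpha=Y_1(x_0)+iY_2(x_0)$ satisfies $|Y(x_0)|\le7|\alpha|$. Now
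\[
{\cal R}(\Phi)Y(x_0)=\tfrac12\alpha\, e^{-i\Phi}(1,-i)^{\sf T}+O(|\alpha|e^{-\im\Phi}),
\]
and $\im\Phi\gtrsim|\zeta|>1/\epsilon$ on $[a,b]$. By \eqref{LG}, $Y=\frac12\alpha\,e^{-i\Phi}[(1,-i)^{\sf T}+\tO(\epsilon)]$ on $[a,b]$, which is \eqref{far}.

{\bf Near energies.} We show, by a standard energy multiplier argument, that $u$ has little mass to the left of $x_0$. In this paragraph, integrals and norms without limits are over $x<x_0$. Put
\[
{\cal E}=\hbar^2|u'|^2+q|u|^2,\qquad {\cal E}_0={\cal E}(x_0)=k_F(x_0)\,|U_z^-(x_0)|^2,\qquad Q=\int\big(\hbar^2|u'|^2+|q||u|^2\big).
\]
We have $\max(q,0)\lesssim\delta$ for $x<x_0$, as well as $|z-\mu|\le\delta$ and $\hbar^2|u'u|(x_0)\le\hbar{\cal E}_0/k_F(x_0)\lesssim\delta{\cal E}_0$. The real part of \eqref{green} therefore gives
\be\label{Q}
Q\lesssim\delta\,(\|u\|^2+{\cal E}_0).
\ee
Let $\chi$ vanish to the left of $x^--1/(2\Lambda^2)$ and rise linearly from there to $\chi(x_0)=1$. By (A) and (B), $q'\ge1/(2\Lambda)$ where $\chi>0$, and $|q|\gtrsim1$ where $\chi<1/2$. Thus $\chi q'+|q|\gtrsim1$ for all $x<x_0$. The differential equation gives
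\[
{\cal E}'=q'|u|^2-4\re(\zeta u\,\hbar\bar u').
\]
Integrating $(\chi{\cal E})'$ and using \eqref{Q} with $|\zeta|\delta^{1/2}\le\epsilon$, we obtain
\[
\|u\|^2\lesssim\int\chi q'|u|^2+Q\lesssim{\cal E}_0+Q+|\zeta|\,\|u\|\,Q^{1/2}\lesssim{\cal E}_0+\epsilon\|u\|^2 .
\]
The last term can be absorbed, so $\|u\|^2\lesssim{\cal E}_0\lesssim\epsilon^2|U_z^-(x_0)|^2$. Apply this at $z$ and at $\mu$. The identity \eqref{wr}, taken at $x_0$, and the Cauchy--Schwarz inequality give
\be\label{parallel}
\det(U_z^-,U_\mu^-)(x_0)=2\zeta\int u_z^-u_\mu^-\lesssim\epsilon\,|U_z^-(x_0)|\,|U_\mu^-(x_0)| .
\ee

Normalize the real vector $U_\mu^-(x_0)$ to be $S(\phi)$, with $\phi$ real. By \eqref{parallel}, $U_z^-(x_0)$ is almost parallel to it. So the analytic function $S(\phi)^{\sf T}U_z^-(x_0)$ does not vanish, and after dividing $u_z^-$ by it we have $U_z^-(x_0)=S(\phi)+\tO(\epsilon)$. The vectors $Y$ and $U_z^-$ agree up to a relative error $\tO(\epsilon^3)$. Finally ${\cal R}(\Phi)S(\phi)=S(\phi+\Phi)$, and since $\tau_{x_0}\lesssim\epsilon^2$,
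\[
\Phi(x,z)-\Phi(x,\mu)=\zeta\int_{x_0}^x\frac{2\,dy}{k+k_F}=\zeta\tau_x+\tO(\epsilon).
\]
Hence \eqref{LG} gives \eqref{near} with $\phi^-=\phi+\Phi(a,\mu)$. This proves the Lemma.

\section{Counting statistics for the hard box}\label{sec:box}

We prove \eqref{box} and \eqref{F} using the overlap matrix \cite{CMV}. By Wick's theorem $H^{\rm box}=\sum_{j\le n<l}A_{jl}(\theta)A_{jl}(\theta')$, where
\[
A_{jl}(\theta)=\frac2\pi\int_0^\theta\sin jy\,\sin ly\,dy=\frac1\pi\left(\frac{\sin(l-j)\theta}{l-j}-\frac{\sin(l+j)\theta}{l+j}\right).
\]

The mixed terms of the product have weight $1/(l^2-j^2)$, which is monotone in each index. Expand their sines in exponentials. In each exponential one of the indices $j,l$ has frequency $\pm(\theta+\theta')$, which is at distance $\gtrsim1$ from $2\pi\mathbb Z$. Summation by parts in that index bounds the mixed terms by
\[
\tO\Big(\sum_{j\le n}\frac1{(n+1)^2-j^2}+\sum_{l>n}\frac1{l^2-n^2}\Big)=\tO\Big(\frac{\log n}n\Big)=\tO(\hbar).
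\]

The other terms have the form $\sin m\theta\,\sin m\theta'/(\pi m)^2$, with $m=l-j$ or $m=l+j$. A given $m$ occurs $\min(m,n)$ times as a difference and $\max(0,\min(m-n-1,n))$ times as a sum. The total is $\min(m,2n)$, except that it is smaller by one for $n<m\le2n$. That exception contributes $O(1/n)$, which proves \eqref{box}.

For \eqref{F}, note that $F(0)=\sum_{m\le2n}1/m+2n\sum_{m>2n}1/m^2$. For $0<y<2\pi$, compare $F(y)$ with $\sum_{m\ge1}\cos(my)/m=-\log(2\sin\frac y2)$. The two series agree up to $m=2n$, and summation by parts bounds each tail by $1/(2n\sin\frac y2)$.

\section{Central potential in dimension $d>1$}\label{sec:central}

We prove Theorem 2 in its uniform version, with $r_e=1$. Here $c,C>0$ and the constants in $O(\cdot)$ depend only on $C_0$ and $d$.

{\bf Decoupling.} By Wick's theorem $\Var\N_R=\|{\bf 1}_{r<R}P\,{\bf 1}_{r>R}\|_{\rm HS}^2$, and this operator is block diagonal in the spherical harmonics. Sector $\ell$ has multiplicity $g_d(\ell)$, which for $\ell\ge1$ is a polynomial with leading term $2\ell^{d-2}/\Gamma(d-1)$. Its radial Hamiltonian $\hat H_\ell$ has the potential $V+\hbar^2(\nu^2-\frac14)/(2r^2)$, where $\nu=\ell+\frac d2-1$. If $v_\ell$ is the variance of $\N_{[0,R]}$ for $\hat H_\ell$, then
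\be\label{sectors}
\hbar^{d-1}\Var\N_R=\hbar^{d-1}\sum_{\ell\ge0}g_d(\ell)v_\ell=\int_0^\infty\hbar^{d-2}g_d(\ell)\,v_\ell\,d\lambda,\qquad \ell=\lfloor\lambda/\hbar\rfloor\ \text{ in the integral}.
\ee
Writing radial wave functions as $\sqrt r f(r)$, with norms now in $L^2(r\,dr)$, we have
\be\label{form}
2(\mu-\hat H_\ell)f=\frac{\hbar^2}r(rf')'+\frac{p-\hbar^2\nu^2}{r^2}f,\qquad
2\langle f,(\hat H_\ell-\mu)f\rangle=\hbar^2\|f'\|^2+\int_0^\infty\frac{\hbar^2\nu^2-p}{r^2}f^2\,r\,dr .
\ee

{\bf A bound for every sector.} We first show that $\hat H_\ell$ has at most two eigenvalues within $\hbar^6$ of $\mu$. Otherwise some real combination $f$ of three such eigenfunctions has $\|f\|=1$ and $f(r^*)=f'(r^*)=0$. Then $g=2(\mu-\hat H_\ell)f$ has norm at most $2\hbar^6$, and \eqref{form} gives $\|f'\|\le C/\hbar$. The function
\[
{\cal E}=(\hbar rf')^2+(p-\hbar^2\nu^2)f^2\qquad\text{satisfies}\qquad {\cal E}(r^*)=0,\quad {\cal E}'=p'f^2+2r^2f'g .
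\]
Since $p'\ge0$ on $[0,r^*]$ and $p'\le0$ on $[r^*,1]$, integration from $r^*$ gives ${\cal E}\le2\|f'\|\|g\|\le C\hbar^5$ on $]0,1]$. The set $\{p>\hbar^2\nu^2\}$ is empty or an interval containing $r^*$. On it $|rf'|\le C\hbar^{3/2}$, and so $|f|\le C\hbar^{3/2}|\log(r/r^*)|$. The negative part of the last integral in \eqref{form} is thus $O(\hbar^3)$, and therefore
\[
\hbar^2\|f'\|^2+\int_2^\infty f^2\,r\,dr\le C\hbar^3 .
\]
For small $\hbar$ this contradicts the Poincar\'e inequality in the plane, $\|f\|^2\le C(\|f'\|^2+\int_2^\infty f^2r\,dr)$.

It follows that some $E$ within $\hbar^6$ of $\mu$ is at distance at least $\hbar^6/3$ from the spectrum of $\hat H_\ell$. Moving the Fermi energy to $E$ adds or removes at most two states, so it changes the Hilbert--Schmidt norm $\sqrt{v_\ell}$ by at most $\sqrt2$. As in \eqref{wick}, the operator ${\bf 1}_{r<R}(z-\hat H_\ell)^{-1}{\bf 1}_{r>R}$ has rank one. Its Hilbert--Schmidt norm therefore equals its operator norm, which is at most $1/{\rm dist}(z,{\rm spec}\,\hat H_\ell)$. Integrating over the circle with diameter $[\mu-C_0,E]$ gives
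\be\label{crude}
v_\ell\le C\log^2(1/\hbar)\qquad\text{for all }\ell .
\ee

{\bf Sectors that do not reach $R$.} Put $\sigma=\log^{-3}(1/\hbar)$, and let $\lambda\ge\lambda_c+\sigma$. Let $G=\,]0,R[$ if $R\le r^*$, and $G=\,]R,\infty[$ otherwise. Then $p\le\lambda_c^2$ on $G$, so $(\hbar^2\nu^2-p)/r^2\ge c\sigma$ within distance $c\sigma$ of $G$. Take a cutoff $\chi$ supported in this neighborhood, with $\chi=1$ on $G$ and $|\chi'|\le C/\sigma$. For a normalized eigenfunction $f$ of energy $E\le\mu$, integration by parts gives
\[
2\langle\chi f,(\hat H_\ell-E)\chi f\rangle=\hbar^2\|\chi'f\|^2 .
\]
By \eqref{form}, the mass of $f$ in $G$ is at most $C\hbar^2/\sigma^3$. Now $v_\ell$ is also the variance of the number of fermions in $G$, so it is at most their mean number. Neumann bracketing on the cube $[-2,2]^d$ gives $N\le C\hbar^{-d}$. Together these sectors contribute $O(\hbar/\sigma^3)=o(1)$ to \eqref{sectors}.

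{\bf Regular sectors.} Call $\lambda$ {\it regular} if $\sigma\le\lambda\le\lambda_c-\sigma$ and $|p'(r^\pm)|\ge\sigma^2$. The function $p$ maps $\{r\le1:|p'(r)|<\sigma^2\}$ onto a set of measure at most $\sigma^2$. Hence the nonregular $\lambda$ in $[0,\lambda_c+\sigma]$ have measure at most $4\sigma$. By \eqref{crude} they contribute $O(1/\log(1/\hbar))$ to \eqref{sectors}.

Let $\lambda$ be regular and $q_\lambda=(p-\lambda^2)/r^2$. Then $r^-\ge c\sigma$ and $|R-r^\pm|\ge c\sigma$. On $[r^-/2,2]$, the function $q_\lambda$ and its first two derivatives are $O(\sigma^{-2})$. Within $c\sigma^2$ of $r^\pm$ we have $|p'|\ge\sigma^2/2$. With the assumed shape of $p$, this gives
\[
|q_\lambda(r)|\ge c\sigma^4\min(1,|r-r^-|,|r-r^+|)\qquad(r>0).
\]
The operator $\hat H_\ell$ corresponds to $q_{\tilde\lambda}$, with $\tilde\lambda=\hbar(\nu^2-\frac14)^{1/2}=\lambda+O(\hbar)$. Its turning points are within $O(\hbar/\sigma^2)$ of $r^\pm$, and the same bounds hold for it. So Theorem 1 applies to $\hat H_\ell$, with $\Lambda=\sigma^{-5}$ and $a=R$.

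Replacing $\tilde\lambda$ by $\lambda$ changes $\tau$ and $T$ by $\tO(\hbar^{1/4})$. Indeed, the parts of the integrals within $\hbar^{1/2}$ of $r^\pm$ are $\tO(\hbar^{1/4})$, and elsewhere the integrand changes by a factor $1+\tO(\hbar^{1/2})$. Since $\tau$, $T-\tau$ and $\lambda_c-\lambda$ are all $\gtrsim1$, Eq.~\eqref{Haa} gives, uniformly for regular $\lambda$,
\be\label{reg}
\hbar^{d-2}g_d(\ell)\,v_\ell=\frac{\lambda^{d-2}}{\pi^2\Gamma(d-1)}\Big(\log\frac1\hbar+\beta(\lambda)\Big)+o(1).
\ee

{\bf Summation.} The speed $\sqrt{q_\lambda}$ is bounded, so $T\sin(\pi\tau/T)\ge2\min(\tau,T-\tau)\ge c\min_\pm|R-r^\pm|\ge c(\lambda_c-\lambda)$. Thus
\be\label{bounds}
c(\lambda_c-\lambda)^2\le e^{\beta(\lambda)}\le CT(\lambda),\qquad
\int_0^{\lambda_c}T(\lambda)\,d\lambda\le\int_0^1r\,dr\int_0^{\sqrt{p(r)}}\frac{d\lambda}{\sqrt{p(r)-\lambda^2}}=\frac\pi4 .
\ee
These bounds imply $\int_0^{\lambda_c}\beta^2\,d\lambda\le C$. Extending the integral of the main term of \eqref{reg} from the regular set to all of $[0,\lambda_c]$ therefore costs $O(\sigma\log(1/\hbar)+\sigma^{1/2})=o(1)$. This gives \eqref{maind} and proves Theorem 2.

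{\bf Remark.} The same argument gives, for fixed radii $0<R<R'<r_e$,
\[
\hbar^{d-1}{\rm Cov}(\N_R,\N_{R'})\longrightarrow\int_0^{\min(Rk_F(R),\,R'k_F(R'))}\frac{\lambda^{d-2}\,d\lambda}{\pi^2\Gamma(d-1)}\,
\log\frac{\sin\frac{\theta_{R'}+\theta_R}2}{\sin\frac{\theta_{R'}-\theta_R}2},
\]
where the angles are those of $q_\lambda$. One uses \eqref{Hab} in the regular sectors. In the others, \eqref{wick} shows that the covariance is nonnegative and at most either variance. The logarithm lies between $0$ and $\log(T(\lambda)\sqrt{C_0}/(R'-R))$, so it is square integrable by \eqref{bounds}. With Theorem 2 this gives the variance for any fixed finite union of centered shells in the bulk.

\begin{thebibliography}{99}
\bibitem{KL} I. Klich and L. Levitov, Phys. Rev. Lett. {\bf 102}, 100502 (2009).
\bibitem{CMV} P. Calabrese, M. Mintchev and E. Vicari, {\it Exact relations between particle fluctuations and entanglement in Fermi gases}, arXiv:1111.4836; {\it The entanglement entropy of one-dimensional gases}, arXiv:1105.4756.
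\bibitem{DM} F. J. Dyson and M. L. Mehta, J. Math. Phys. {\bf 4}, 701 (1963).
\bibitem{MMSV} R. Marino, S. N. Majumdar, G. Schehr and P. Vivo, {\it Phase transitions and edge scaling of number variance in Gaussian random matrices}, arXiv:1404.0575.
\bibitem{CG} C. Charlier and R. Gharakhloo, Adv. Math. {\bf 383}, 107672 (2021).
\bibitem{SLMS} N. R. Smith, P. Le Doussal, S. N. Majumdar and G. Schehr, {\it Counting statistics for noninteracting fermions in a $d$-dimensional potential}, arXiv:2008.01045.
\bibitem{DL1} A. Deleporte and G. Lambert, {\it Central limit theorem for smooth statistics of one-dimensional free fermions}, arXiv:2304.12275.
\bibitem{DL2} A. Deleporte and G. Lambert, {\it Widom's conjecture: variance asymptotics and entropy bounds for counting statistics of free fermions}, arXiv:2405.07796.
\bibitem{MZ} P. Ma and D. Zheng, {\it Widom asymptotics for spatial compressions of Schr\"odinger spectral projections}, arXiv:2610.29076.
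\bibitem{KS} W. Kohn and L. J. Sham, Phys. Rev. {\bf 137}, A1697 (1965).
\bibitem{DLMSS} D. S. Dean, P. Le Doussal, S. N. Majumdar, G. Schehr and N. R. Smith, {\it Kernels for noninteracting fermions via a Green's function approach with applications to step potentials}, arXiv:2009.12882.
\bibitem{KOS} H. K\"uttler, P. Otte and W. Spitzer, {\it Anderson's orthogonality catastrophe for one-dimensional systems}, arXiv:1301.4923.
\bibitem{DSVC} J. Dubail, J.-M. St\'ephan, J. Viti and P. Calabrese, SciPost Phys. {\bf 2}, 002 (2017), arXiv:1606.04401.
\bibitem{BE} M. Berg\`ere and B. Eynard, {\it Determinantal formulae and loop equations}, arXiv:0901.3273.
\bibitem{Olver} F. W. J. Olver, {\it Asymptotics and Special Functions} (Academic Press, 1974), Chap.~6.
\end{thebibliography}

\end{document}
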